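\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}

\title{Quantum Reinforcement Learning Without Observing Rewards:\\ Regret Bounds for Conditional-Channel Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fully quantum reinforcement learning framework of Tavakoli and Heidari, rewards go to a register that the policy cannot access. Their algorithm learns by measuring this register and restarting. We show that, in a class of bandits, neither step is needed, and we determine the cost of omitting both. The bandits have $K$ Bernoulli arms with means at least $1/4$, rewards encoded in real amplitudes, and an idle action with reward zero. At each step the environment dephases the action with a known probability $\lambda\le1/2$. For horizons $T\ge K^{6/5}$, the minimax regret of agents that never access a reward is, up to powers of $\log T$,
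\[
K^{2/5}\sqrt T+\sqrt{KT}\,\min\{1,\lambda T/K\}^{1/6}+\lambda^{1/3}T^{2/3}.
\]
One stationary unitary policy attains this rate. When $\lambda=0$ and $K$ exceeds a fixed power of $\log T$, its worst-case regret is smaller than that of every classical agent that sees all its rewards. If the agent must also measure its whole register after every step, the rate becomes $\sqrt{KT}+(K\lambda)^{1/3}T^{2/3}$.
\end{abstract}

\section{Introduction}

A reinforcement learning agent improves its behavior by observing the rewards that its actions produce. In the simplest case, a bandit with $K$ arms, this feedback allows regret of order $\sqrt{KT}$ over $T$ steps and no less \cite{auer}. Without feedback, a classical agent learns nothing.

Tavakoli and Heidari \cite{th} recently proposed a framework for quantum reinforcement learning (QRL) whose purpose is to avoid intermediate measurements. The agent and the environment are conditional quantum channels (CQCs), and each reward is moved to an accumulator. The policy acts on neither the reward register nor the accumulator. Learning takes place outside this loop: the accumulator is measured, classical parameters are updated, and a new trajectory is prepared.

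This leaves open how far the measurement-free principle can be taken. Can a policy learn within one trajectory, although it never sees a reward? Some information does reach it. A superposition of actions becomes entangled with the stored reward, and the coherence that remains depends on the mean rewards. We determine what this back-action is worth in a bandit.

Earlier work on quantum bandits gives the learner the reward register. With a reward oracle and its inverse, best-arm identification is quadratically faster \cite{wang}. When such queries select one arm at a time, the minimax regret is $\Theta(K\log(1+T/K))$ \cite{wan,liu}. These algorithms apply the oracle repeatedly to the same reward register, which is impossible once rewards are swapped into an accumulator. The closest negative result is that of Buchholz, K\"ubler and Sch\"olkopf \cite{bks}, who show that superposed queries do not speed up best-arm identification when every arm uses fresh hidden randomness. Faulty or noisy oracles \cite{rs,rosmanis} and the absence of inverses \cite{tw} can also destroy the speedup of quantum search. Obtaining information from lost interference goes back to Elitzur and Vaidman \cite{ev}. We know of no earlier regret bound for an agent that has only this kind of feedback.

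\paragraph{Our contributions.} We study Bernoulli bandits in the framework of \cite{th}, with means at least $1/4$ and an idle action. A known parameter $\lambda$ interpolates between a coherently controlled environment and one that projects the action register. For $\lambda\le1/2$ and $T\ge K^{6/5}$, Theorem~\ref{thm:main} determines the minimax regret of reward-blind agents up to logarithmic factors. There are four regimes. At $\lambda=0$ the regret is $\widetilde\Theta(K^{2/5}\sqrt T)$, which has a smaller power of $K$ than the classical rate with full reward feedback.

Under the same assumptions, Theorem~\ref{thm:measured} treats reward-blind agents that measure after every step. Up to logarithms, they lose a factor $K^{1/10}$ at $\lambda=0$ and a factor $K^{1/3}$ when $\lambda\ge\sqrt{K^3/T}$. This quantifies, for these bandits, the benefit of avoiding intermediate measurements that motivates \cite{th}.

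The main algorithm hides its queries to a good arm among many other queries, so that the stored rewards barely reveal them. It then reconstructs, from its own registers alone, qubits that can stand in for the inaccessible rewards. The matching lower bound rotates the stored rewards, which the agent cannot detect, and compares a two-parameter family of the resulting trajectories.

\section{Preliminaries}

\subsection{Conditional quantum channels}

A CQC \cite{th} has Kraus operators $\sum_aP_a\otimes F_{a,x}$, indexed by $x$. Here $\{P_a\}$ is a projective resolution of the control register and $\sum_xF_{a,x}^\dagger F_{a,x}=I$ for each $a$. One interaction step has three parts. The policy updates the action register $\mathsf A$, controlled by the state register $\mathsf S$. The environment updates $\mathsf S$ and the reward register $\mathsf R$, controlled by $\mathsf A$. Finally $\mathsf R$ is swapped with a blank cell of the accumulator $\mathsf C$. In a bandit $\mathsf S$ is one-dimensional, so the policy is an arbitrary channel on $\mathsf A$.

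\subsection{Notation}

Write $\varphi(x)=\cos x\ket0+\sin x\ket1$ and $L=\lceil\log T\rceil$. The letters $c,C$ denote positive absolute constants, and $\tO$ hides powers of $L$. In upper bounds we may assume that $T$ is large. A probability or norm is \emph{negligible} if it can be made smaller than any prescribed power of $1/T$ by increasing the constants in our sample sizes. Every procedure below takes polynomially many steps in $T$, so negligible errors may be summed over all steps.

\section{Reward-blind quantum reinforcement learning}

\subsection{Environment and agent}

\begin{definition}[Conditional-channel bandit]
The register $\mathsf A$ consists of an action $a\in\{0,\dots,K\}$ and an arbitrary finite workspace, and $P_a$ projects onto action $a$. An instance is a list $\alpha_1,\dots,\alpha_K\in[\pi/6,\pi/2]$. Action $0$ is idle and has $\alpha_0=0$. Let $U_a$ be the real qubit rotation with $U_a\ket0=\varphi(\alpha_a)$. The environment is the CQC with
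\[
F_{a,*}=\sqrt{1-\lambda}\,U_a,\qquad F_{a,x}=\sqrt\lambda\,\mathbf 1[x=a]\,U_a\quad(0\le x\le K).
\]
The blank reward state is $\ket0$ and the reward observable is $\ket1\bra1$.
\end{definition}

Action $a$ has mean reward $p_a=\sin^2\alpha_a$ for every $\lambda$. The case $\lambda=0$ is the Bernoulli oracle of \cite{wang}, and $\lambda=1$ is the projected control of \cite[Appendix~E]{th}. After purification, one step is the isometry
\begin{equation}\label{eq:record}
\ket a\mapsto\ket a\otimes\psi_a,\qquad \psi_a=\varphi(\alpha_a)\otimes\bigl(\sqrt{1-\lambda}\ket*+\sqrt\lambda\ket a\bigr).
\end{equation}
We call the system holding $\psi_a$ the \emph{record} of the step.

\begin{definition}[Reward-blind agent]
A reward-blind agent is an initial state of $\mathsf A$ and a sequence of channels on $\mathsf A$, depending only on $K$, $T$ and $\lambda$. Let $\rho_t$ be the state of $\mathsf A$ at the $t$-th environment call, and let $p_*=\max_ap_a$. The regret is
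\[
\sum_{t=1}^T\sum_a\Tr(P_a\rho_t)(p_*-p_a),
\]
which equals $Tp_*$ minus the expected total reward stored in $\mathsf C$.
\end{definition}

\begin{proposition}\label{prop:unitary}
Every reward-blind agent can be replaced, without changing its regret, by one that applies the same unitary at every step.
\end{proposition}
\begin{proof}
Dilate the $t$-th channel to a unitary $V_t$ using fresh workspace. Add a clock and apply $\sum_t\ket{t+1\bmod T}\bra t\otimes V_t$.
\end{proof}

We may therefore describe agents using measurements of their own workspace. The next observation explains two of our assumptions.

\begin{proposition}
Let $K\ge2$. If $\lambda=1$, or if the idle action is removed, every reward-blind agent has regret at least $3T/8$ on some instance.
\end{proposition}
\begin{proof}
The states $\rho_t$ depend on the instance only through the inner products $\ip{\psi_a|\psi_{a'}}$. In either case these agree for $(\pi/2,\pi/6,\dots,\pi/6)$ and $(\pi/6,\pi/2,\dots,\pi/2)$. The two regrets sum to at least $3T/4$.
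\end{proof}

\subsection{Scores}

The \emph{score} of arm $a\ge1$ is $y_a=-\cos\alpha_a$, which increases with $p_a$. An arm is \emph{$\delta$-good} if its score is within $\delta$ of the largest score. For arms $a,a'\ge1$,
\begin{equation}\label{eq:score}
\begin{gathered}
\ip{\psi_0|\psi_a}=-(1-\lambda)y_a,\qquad \|\psi_a-\psi_{a'}\|^2\le4(y_a-y_{a'})^2+2\lambda,\\
|p_a-p_{a'}|\le|\alpha_a-\alpha_{a'}|\le2|y_a-y_{a'}|.
\end{gathered}
\end{equation}
Thus scores can be read from interference with the idle action. The difficulty is that each use of that action costs constant regret.

\section{Minimax regret}

\begin{theorem}[Reward-blind agents]\label{thm:main}
Let $K\ge2$, $T\ge K^{6/5}$ and $0\le\lambda\le1/2$, and put
\[
\mathcal R=K^{2/5}\sqrt T+\sqrt{KT}\,\min\{1,\lambda T/K\}^{1/6}+\lambda^{1/3}T^{2/3}.
\]
Every reward-blind agent has regret at least $c\mathcal R$ on some conditional-channel bandit. Some stationary unitary reward-blind agent has regret $\tO(\mathcal R)$ on all of them.
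\end{theorem}

The four regimes are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Dephasing probability & Order of $\mathcal R$\\
\midrule
$\lambda\le K^{2/5}/T$ & $K^{2/5}T^{1/2}$\\
$K^{2/5}/T\le\lambda\le K/T$ & $K^{1/3}\lambda^{1/6}T^{2/3}$\\
$K/T\le\lambda\le\sqrt{K^3/T}$ & $K^{1/2}T^{1/2}$\\
$\sqrt{K^3/T}\le\lambda$ & $\lambda^{1/3}T^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
The classical lower bound $\Omega(\sqrt{KT})$ of \cite{auer} uses Bernoulli means of at least $1/2$, and an idle action tells a classical agent nothing. That bound therefore holds on our instances for classical agents that see their rewards.

\subsection{Lower bounds}

The first two terms of $\mathcal R$ come from the cost of finding one good arm. Let $\mathcal I(b,\xi)$ be the instance with $\alpha_b=\pi/4+\xi$ and all other arms at $\pi/4$.

\begin{proposition}\label{prop:lower}
Let $K\ge2$ and $0<\delta\le1/10$. Suppose a $T$-step reward-blind agent outputs $b$ with probability at least $0.99$ on $\mathcal I(b,\xi)$, for every arm $b$ and every $\xi\in[\delta,2\delta]$. Then
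\[
T\ge c\,\delta^{-2}\bigl(K^{4/5}+K\min\{1,\sqrt\lambda/\delta\}\bigr).
\]
\end{proposition}

The proof tracks inner products, as in the adversary method \cite{ambainis}. It also uses the freedom to rotate a purification, as in noisy metrology \cite{escher}. The third term of $\mathcal R$ is the cost of deciding which of two similar arms is better. Appendix~\ref{app:lower} proves Proposition~\ref{prop:lower} and the lower bound of Theorem~\ref{thm:main}.

\subsection{Upper bounds}

We use two procedures. The first compares all remaining arms through one shared idle component.

\begin{proposition}[Collective elimination]\label{prop:elim}
For $\lambda\le1/2$ and $\delta\in[1/T,1]$, a reward-blind agent can find a $\delta$-good arm, with negligible failure probability and regret $\tO(K/\delta+\lambda/\delta^2)$.
\end{proposition}

The second improves the dependence on $K$.

\begin{proposition}[Covert search]\label{prop:search}
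There is a constant $C_0$ with the following property. Let $K\le T$ and $\delta\in[1/T,1]$, and let $m$ be an integer with
\[
C_0L^{10}\le m\le\min\{K^{2/5},\,\delta^{-2},\,\delta^2/\lambda\}.
\]
Given a $\delta$-good arm, a reward-blind agent can find a $(3\delta/4)$-good arm, with negligible failure probability and regret $\tO(K/(\delta\sqrt m))$.
\end{proposition}

The idea, ignoring logarithms, is as follows. A round tests $m$ superposed candidates and moves amplitude $\sqrt{m/K}$ onto the good arm. The tests are interleaved, so the records reveal that arm's presence only to order $1/m$, and coherence survives for $m$ rounds. Each round also leaves qubits that depend on the arm's unknown angle. Measuring them produces a phase equal to that angle times a known random number, as in the probabilistic gate of Vidal, Masanes and Cirac \cite{vmc}. These numbers form a random walk, and amplitudes deposited at nearby positions of the walk add constructively. There are at least about $m^{3/2}$ such pairs of rounds, so the success probability is about $m^{5/2}/K$. The hiding is in the spirit of the square-root law of covert communication \cite{bash}. The two propositions are proved in Appendices~\ref{app:elim} and~\ref{app:search}.

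\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The agent finds a $\delta_*$-good arm and then plays it, which adds regret at most $2\delta_*T$. Stopping at time $T$ can only lower the regret. If the value of $\delta_*$ below exceeds $1$, the claim is trivial.

If $\lambda T\ge K$, apply Proposition~\ref{prop:elim} with $\delta_*=\sqrt{K/T}+(\lambda/T)^{1/3}$.

If $\lambda T<K$, put $\delta_*=K^{2/5}T^{-1/2}+(K\sqrt\lambda/T)^{1/3}$, so that $\delta_*^2\ge\lambda$. Start with any arm and $\delta=1$. While $\delta>\delta_*$, let $m=\lfloor\min\{K^{2/5},\delta^{-2},\delta^2/\lambda\}\rfloor\ge1$, find a $(3\delta/4)$-good arm, and replace $\delta$ by $3\delta/4$. Use Proposition~\ref{prop:search} if $m\ge C_0L^{10}$ and Proposition~\ref{prop:elim} otherwise. Each of the $O(L)$ phases has regret
\[
\tO\Bigl(\frac K{\delta\sqrt m}\Bigr)=\tO\Bigl(\frac{K^{4/5}}\delta+K+\frac{K\sqrt\lambda}{\delta^2}\Bigr)=\tO(\delta_*T+K).
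\]
We have $\delta_*T\le\mathcal R$, and $K\le K^{2/5}\sqrt T$ because $T\ge K^{6/5}$. Proposition~\ref{prop:unitary} makes the agent stationary and unitary.
\end{proof}

The same rate holds for the discounted regret $p_*/(1-\gamma)-v$, where $\gamma=1-1/T$ and $v$ is the discounted return of \cite{th}. For the lower bound, $\gamma^t\ge1/4$ when $t\le T$. For the upper bound, run the search to completion and play its result forever.

\subsection{The cost of intermediate measurements}

Call a reward-blind agent \emph{measuring} if it measures all of $\mathsf A$ after each step, with any POVM, and prepares its next state from the classical history. It may still play superposed actions.

\begin{theorem}[Measuring agents]\label{thm:measured}
Let $2\le K\le T$ and $0\le\lambda\le1/2$, and put $\mathcal R'=\sqrt{KT}+(K\lambda)^{1/3}T^{2/3}$. The minimax regret of measuring reward-blind agents on conditional-channel bandits is at least $c\mathcal R'$ and at most $\tO(\mathcal R')$.
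\end{theorem}

The second term resembles the regret of classical bandits with paid observations \cite{seldin}, with $\lambda$ as the price. By Proposition~\ref{prop:elim}, quantum memory lets all arms share that price. The proof is in Appendices~\ref{app:measured} and~\ref{app:elim}.

\section{Conclusion and future work}

In the bandits studied here, the loop of \cite{th} can learn by itself, with no reward readout, reset or parameter update. Theorems~\ref{thm:main} and~\ref{thm:measured} give its optimal regret up to logarithms. They also show how this regret depends on coherence in the environment and in the agent.

\paragraph{Limitations and future works.} We assume real-amplitude Bernoulli rewards, means at least $1/4$ and a known $\lambda$. We bound regret only and make no attempt to economize on gates or workspace. The logarithmic factors are large. The range $T<K^{6/5}$ in Theorem~\ref{thm:main} and environments with a nontrivial state register remain open.

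\appendix

\section{Proofs of the lower bounds}\label{app:lower}

Purify the agent. For $t<T$ let $\Psi_t$ be the joint state of the agent and the records just before call $t+1$, and let $\Psi_T$ be the final state. For two environments with record vectors $\psi_a$ and $\psi_a'$,
\begin{equation}\label{eq:overlap}
\ip{\Psi_{t+1}|\Psi'_{t+1}}=\sum_a\ip{\psi_a|\psi'_a}\ip{\Psi_t|P_a|\Psi'_t}.
\end{equation}
If an output event has probabilities $r$ and $r'$ in the two environments, then $|\ip{\Psi_T|\Psi_T'}|\le\sqrt{rr'}+\sqrt{(1-r)(1-r')}$. Replacing every $\psi_a$ by $W\psi_a$, for one unitary $W$, changes no probability on the agent's side.

Low regret gives identification. Output the action played at a uniformly random step, and play arm $1$ after that step. If every suboptimal action loses at least $\Delta$ and the regret is at most $\Delta T/100$, the output is optimal with probability at least $0.99$.

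\subsection{Proof of Proposition~\ref{prop:lower}}

Fix Hermitian operators $O_b$ on the record and a number $\omega_0>0$, both chosen below. For $z=(\xi,\omega)\in[0,2\delta]\times[0,\omega_0]$, let $\psi_a^{b,z}$ be the record vectors of $\mathcal I(b,\xi)$ multiplied by $e^{i\omega O_b}$. Let $\Psi_t^{b,z}$ be the resulting states. For $z=0$ they do not depend on $b$. If $r_b$ is the probability of output $b$ at $z=0$, then for $\xi\ge\delta$,
\begin{equation}\label{eq:final}
\frac1K\sum_b|\ip{\Psi_T^0|\Psi_T^{b,z}}|\le\frac1K\sum_b(\sqrt{r_b}+0.1)\le0.81 .
\end{equation}
At $z=(\delta,0)$, each step changes the overlap by at most $\delta^2/2$. Hence $T\ge0.38/\delta^2$.

Suppose that a function $\kappa$ satisfies
\begin{equation}\label{eq:kappa}
\bigl|\ip{\psi_a^{b,z}|\psi_a^{b,z'}}-1+\kappa(z,z')\mathbf 1[a=b]\bigr|\le\frac1{50T}\qquad\text{for all }a,b,z,z'.
\end{equation}
Define $v_z=K^{-1/2}\bigoplus_{b}\bigoplus_{t<T}P_b\Psi_t^{b,z}$, so that $\|v_0\|^2\le T/K$. Summing \eqref{eq:overlap} over $t$ and averaging over $b$ gives
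\begin{equation}\label{eq:kernel}
\Bigl|\kappa(z,z')\ip{v_z|v_{z'}}-1+\frac1K\sum_b\ip{\Psi_T^{b,z}|\Psi_T^{b,z'}}\Bigr|\le0.02 .
\end{equation}
In particular $|\ip{v_z|v_{z'}}|\le3/|\kappa(z,z')|$. Suppose also that for some $s>0$ and all $z,z'\in[\delta,2\delta]\times[0,\omega_0]$,
\begin{equation}\label{eq:size}
|\kappa(0,z)|\le4\delta^2,\qquad|\kappa(z,z')|\ge c\bigl((\xi-\xi')^2+s|\omega-\omega'|\bigr).
\end{equation}
Draw $z,z'$ independently and uniformly from this rectangle, and put $v=\E[\kappa(0,z)v_z]$. By \eqref{eq:final} and \eqref{eq:kernel}, $\operatorname{Re}\ip{v_0|v}\ge0.17$. Integrating first over $\xi'$ gives
\[
\|v\|^2\le C\delta^4\,\E\frac1{(\xi-\xi')^2+s|\omega-\omega'|}\le C\delta^3\,\E\frac1{\sqrt{s|\omega-\omega'|}}\le\frac{C\delta^3}{\sqrt{s\omega_0}} .
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:master}
T\ge cK\sqrt{s\omega_0}/\delta^3 .
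\end{equation}
We apply this twice.

\emph{Rotating the reward.} Let $O_b=(X+Z-I)/\sqrt2$ on the reward qubit, where $X,Z$ are Pauli matrices, and let $\omega_0=1/(10\sqrt T)\le\delta$. We have
\[
\ip{\varphi(x)|O_b|\varphi(x')}=\cos(x+x'-\pi/4)-\cos(x-x')/\sqrt2,
\]
which vanishes at $x=x'=0$ and at $x=x'=\pi/4$. Also $\|e^{i\omega O_b}-I-i\omega O_b\|\le1.5\,\omega^2$. So \eqref{eq:kappa} holds with
\[
\kappa(z,z')=1-\cos(\xi-\xi')+\frac{i(\omega'-\omega)}{\sqrt2}\bigl(\sin(\xi+\xi')+2\sin\xi\sin\xi'\bigr),
\]
and \eqref{eq:size} holds with $s=\delta$. Then \eqref{eq:master} reads $(T\delta^2)^{5/4}\ge cK$.

\emph{Rotating the leaked action.} For $\lambda>0$, let $O_b=\ket b\bra b$ on the second factor of \eqref{eq:record}, and let $\omega_0=\min\{1,\delta^2/\lambda\}$. Now \eqref{eq:kappa} holds with no error for
\[
\kappa(z,z')=1-\cos(\xi-\xi')\bigl(1-\lambda+\lambda e^{i(\omega'-\omega)}\bigr).
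\]
Its real part is at least $1-\cos(\xi-\xi')$, and its imaginary part has modulus at least $c\lambda|\omega-\omega'|$. Moreover $|\kappa(0,z)|\le2\delta^2+\lambda\omega_0$. So \eqref{eq:size} holds with $s=\lambda$, and $T\ge cK\min\{\sqrt\lambda,\delta\}/\delta^3$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

On $\mathcal I(b,\xi)$ with $\xi\in[\delta,2\delta]$, every action other than $b$ loses at least $\delta/2$. For small $c$, each of the choices
\[
\delta=cK^{2/5}T^{-1/2},\qquad\delta=c\min\{(K\sqrt\lambda/T)^{1/3},\sqrt{K/T}\}
\]
violates the conclusion of Proposition~\ref{prop:lower}, the second when $\lambda>0$. Hence the worst-case regret exceeds $\delta T/200$. This gives the first two terms of $\mathcal R$.

For the third, let $\lambda>0$ and $\delta=(\lambda/T)^{1/3}/10$. Take $\alpha_1=\pi/3+\delta$, $\alpha_2=\pi/3-\delta$ and all other arms at $\pi/6$. In the primed instance, exchange $\alpha_1$ and $\alpha_2$. The vectors $\psi_1\pm\psi_2$ are real and orthogonal, with norms at least $\sqrt{2\lambda}$. The vectors $\psi_1'\pm\psi_2'$ are orthogonal, have the same respective norms, and lie within $4\delta$ of them. Two plane rotations therefore give a real orthogonal $W$ with
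\[
W\psi_1'=\psi_1,\qquad W\psi_2'=\psi_2,\qquad\|W-I\|\le C\delta/\sqrt\lambda .
\]
For $a\notin\{1,2\}$ we have $\psi_a'=\psi_a$, and so $1-\ip{\psi_a|W\psi_a'}=\frac12\|(W-I)\psi_a\|^2\le C\delta^2/\lambda$. Rotate the primed records by $W$. By \eqref{eq:overlap},
\[
|1-\ip{\Psi_T|\Psi_T'}|\le C(\delta^2/\lambda)(n+n'),
\]
where $n,n'$ are the expected numbers of plays outside $\{1,2\}$. Each such play loses at least $1/2$, and the worse of arms $1,2$ loses at least $\delta$. If both regrets are at most $\delta T/100$, the final overlap has modulus at most $0.2$. One of the regrets is then at least $c\lambda/\delta^2$. In either case some regret is at least $c\lambda^{1/3}T^{2/3}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:measured}}\label{app:measured}

We may assume pure inputs and rank-one POVMs. Given the history, let $x_a$ be the probability of action $a$. An outcome $o$ has probability $\|\sum_aw_{o,a}\psi_a\|^2$, where the coefficients do not depend on the instance and $\sum_o|w_{o,a}|^2=x_a$. Let $\mathbb P_b$ be the law of the history on $\mathcal I(b,\delta)$, and $\mathbb P_0$ its law when all arms are at $\pi/4$. Suppose that the regret is at most $\delta T/200$ on all these instances. Sampling an action from the distribution at a random step gives
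\begin{equation}\label{eq:tv}
\frac1K\sum_b\operatorname{TV}(\mathbb P_0,\mathbb P_b)\ge0.49 .
\end{equation}
We contradict this for two values of $\delta$.

First take $\delta=\sqrt{K/T}/10$. The Bhattacharyya coefficient of one step is at least the overlap of the purified states, which is at least $1-x_b\delta^2/2$. Stop before the running sum of $x_b$ would exceed $10T/K$. By backward induction, the stopped histories have coefficient at least $1-5\delta^2T/K=0.95$, and hence distance at most $0.32$. Removing the stopping adds at most $\mathbb P_0(\text{stop})$, whose average over $b$ is at most $0.1$. This contradicts \eqref{eq:tv}.

The second term of $\mathcal R'$ matters only if $\lambda\ge\sqrt{K/T}$. In that case take $\delta=c(K\lambda/T)^{1/3}\le c\lambda$. Fix an outcome, write $w$ for its coefficient vector, and put $\Sigma=\sum_{a\ge1}w_a$. Its probabilities $r_0$ and $r_b$ satisfy
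\[
r_0\ge\tfrac14|\Sigma|^2+\lambda\|w\|^2,\qquad|r_b-r_0|\le|w_b|\bigl(\delta^2|\Sigma|+\delta^2|w_b|+2\delta|w_0|\bigr).
\]
Also $\sqrt{r_b}\ge\sqrt{r_0}-\delta|w_b|\ge\sqrt{r_0}/2$. Therefore
\[
\sum_b\frac{(r_b-r_0)^2}{r_b}\le\frac C\lambda\bigl(\delta^4\|w\|^2+\delta^2|w_0|^2\bigr).
\]
Sum over outcomes, bound relative entropy by $\chi^2$-divergence, and use the chain rule. Under $\mathbb P_0$ the expected number of idle plays is at most $\delta T/100$. Thus $K^{-1}\sum_b\operatorname{KL}(\mathbb P_0\|\mathbb P_b)\le C\delta^3T/(K\lambda)=Cc^3$. For small $c$, Pinsker's inequality contradicts \eqref{eq:tv}. \qed

\section{Collective elimination}\label{app:elim}

The following estimator is known \cite{pstw}. We recall how its variance is obtained.

\begin{lemma}\label{lem:tomo}
There is a measurement on $N$ copies of a $D$-dimensional state $\rho$ whose outcome gives, for every traceless Hermitian $O$, an unbiased estimate of $\Tr(O\rho)$ with variance at most $2\Tr(O^2\rho)/N+D\Tr(O^2)/N^2$.
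\end{lemma}
\begin{proof}
There is a channel mapping $\rho^{\otimes N}$ to $\E[\Phi^{\otimes N}]$, where $\Phi$ is the projector onto a Haar-random purification of $\rho$ in $\mathbb C^D\otimes\mathbb C^D$ \cite{twz}. Apply it, and then apply the POVM proportional to $(\ket v\bra v)^{\otimes N}dv$. Put $Q=D^2+N$ and let $F$ be the swap. Given $\Phi$, the moments are \cite{gps}
\[
\E\ket v\bra v=\frac{I+N\Phi}Q,\qquad\E(\ket v\bra v)^{\otimes2}=\frac{(I+F)\bigl[(I+N\Phi)^{\otimes2}-\binom{N+1}2\Phi^{\otimes2}\bigr]}{Q(Q+1)} .
\]
So $(Q/N)\ip{v|O\otimes I|v}$ has mean $\mu=\Tr(O\rho)$. Its second moment is at most $N^{-2}\bigl(N(N-1)\mu^2+2N\Tr(O^2\rho)+D\Tr O^2\bigr)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:elim}]
We use successive elimination \cite{emm} at scales $d=1,\frac12,\frac14,\dots$. At scale $d$, the remaining set $B$ contains a best arm and consists of $8d$-good arms. Put $n=|B|$ and $w=d/2$. Play
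\[
\sqrt w\ket0+\sqrt{(1-w)/n}\sum_{a\in B}\ket a
\]
and store the returned state $\rho$. This costs regret $O(d)$. Let $q_a=\ket a-n^{-1}\sum_{a'\in B}\ket{a'}$ and $O_a=\ket0\bra{q_a}+\ket{q_a}\bra0$. With bars denoting averages over $B$, \eqref{eq:score} gives
\begin{align*}
\Tr(O_a\rho)&=-2(1-\lambda)\sqrt{w(1-w)/n}\,(y_a-\bar y),\\
\Tr(O_a^2\rho)&\le w+\|\psi_a-\bar\psi\|^2/n\le C(d+\lambda/n).
\end{align*}
Also $\Tr O_a=0$ and $\Tr O_a^2\le2$. Lemma~\ref{lem:tomo} therefore estimates each $y_a-\bar y$ with variance at most
\[
C\Bigl(\frac nN+\frac\lambda{dN}+\frac{n^2}{dN^2}\Bigr).
\]
This is at most $d^2/4$ for some $N=O(n/d^2+\lambda/d^3)$. Medians over $O(L)$ repetitions are then all accurate to within $d$, except with negligible probability. Keep the arms whose estimates are within $2d$ of the largest. A best arm remains, and every remaining arm is $4d$-good. Stop when $4d\le\delta$. The total regret is $\tO(K/\delta+\lambda/\delta^2)$.
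\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:measured}]
At each scale fix $a_0\in B$. For every other $a\in B$, use the construction above on the pair $\{a,a_0\}$ and measure $O_a$ after each step. Then $\tO(d^{-2}+\lambda d^{-3})$ steps estimate $y_a-y_{a_0}$ to within $d$. Elimination has regret $\tO(K/\delta+K\lambda/\delta^2)$. Take $\delta=\min\{1,\mathcal R'/T\}$ and play the resulting arm.
\end{proof}

\section{Covert search}\label{app:search}

Assume the hypotheses of Proposition~\ref{prop:search}. Call the given $\delta$-good arm the \emph{leader} $\ell$. The agent first finds $\tilde\alpha\in[\pi/6,\pi/2]$ with $|\tilde\alpha-\alpha_\ell|\le m^{-1/2}$. By \eqref{eq:score}, it suffices to play $(\ket0+\ket\ell)/\sqrt2$ and measure $\ket0\bra\ell+\ket\ell\bra0$ a total of $O(mL)$ times.

Put $J=\lceil\log_2K\rceil+1$ and $g=\delta/(2J)$, and fix a threshold $\theta\in[\delta/4,3\delta/4]$. We work with labels $1,\dots,K$, each assigned to a known arm. The \emph{advantage} $\Delta\le\delta$ of a label is the score of its arm minus $y_\ell$. We say that label $b$ is \emph{isolated} if its advantage is at least $\theta+g$ and all other advantages are below $\theta$.

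\subsection{Screening}

A \emph{screening} acts on $m$ slots. Each slot holds a label or the blank symbol $\bot$, possibly in superposition. Slots holding labels start active. Blank slots are always inactive. The stages are $h=0,\dots,H$, with $d_h=2^{-h}$ and $g/4<d_H\le g/2$. Thus $H=O(L)$ and $\delta=O(Ld_h)$ for all $h$.

Stage $h$ has $N_h=\lceil CmL^3/d_h^2\rceil$ steps. Put $\beta=(8m)^{-1/2}$. Each step uses a fresh \emph{selector} register with the following amplitudes, where $1\le j\le m$.
\begin{center}
\begin{tabular}{lll}
\toprule
Selector value & Amplitude & Action played\\
\midrule
$(j,\mathrm{arm})$ & $\beta$ & the arm of slot $j$ if it is active, otherwise $\ell$\\
$(j,\mathrm{lead})$ & $\beta$ & $\ell$\\
$(j,\mathrm{idle})$ & $\beta d_h$ & $0$\\
$\mathrm{idle}$ & $d_h/4$ & $0$\\
$\mathrm{pool}$ & $\beta_h'$ & $\ell$\\
\bottomrule
\end{tabular}
\end{center}
Normalization fixes $\beta_h'\ge1/\sqrt2$. The action is computed before the environment call and uncomputed afterwards. Given the slot contents and the earlier activity flags, the stage therefore produces $\chi^{\otimes N_h}$, where $\chi$ is a real unit vector on one selector and one record.

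At the end of the stage, each active slot $j$ is tested. Define
\[
X_j=\tfrac1{\sqrt2}\ket{j,\mathrm{idle}}\bigl(\bra{j,\mathrm{lead}}-\bra{j,\mathrm{arm}}\bigr)+\text{h.c.},\qquad\widehat\Delta_j=\frac{\sum_{t=1}^{N_h}X_{j,t}}{\sqrt2(1-\lambda)\beta^2d_hN_h},
\]
where $X_{j,t}$ acts on the $t$-th selector of the stage. The slot stays active if $\widehat\Delta_j\ge\theta+g-d_h$. The result of this projective test is written coherently to a fresh flag. Tests of different slots commute, and the whole screening is a real isometry. A slot \emph{survives} if it is active after stage $H$.

\begin{lemma}\label{lem:screen}
A screening has regret $\tO(m/\delta)$. Except with negligible probability, every label of advantage at least $\theta+g$ survives, and no label of advantage below $\theta$ survives.
\end{lemma}
\begin{proof}
Slots and flags are used only as controls, so we may compute these probabilities as if they were measured. Suppose slot $j$ is active at stage $h$ and has advantage $\Delta\ge-4d_h$, which is automatic for $h=0$. By \eqref{eq:score} and $\lambda\le\delta^2$,
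\begin{align*}
\ip{\chi|X_j|\chi}&=\sqrt2(1-\lambda)\beta^2d_h\Delta,\\
\ip{\chi|X_j^2|\chi}&\le\beta^2(d_h^2+2\Delta^2+\lambda)=O(\beta^2L^2d_h^2).
\end{align*}
Since $\|X_j\|=1$, Bernstein's inequality bounds the probability of $|\widehat\Delta_j-\Delta|>d_h$ by $2\exp(-cN_h\beta^2d_h^2/L^2)$, which is negligible. So a label with $\Delta\ge\theta+g$ stays active, and a label that stays active has $\Delta\ge\theta+g-2d_h$. The latter gives $\Delta\ge-4d_{h+1}$, which continues the induction. At $h=H$ it gives $\Delta\ge\theta$.

At stage $h$ the idle action has probability at most $d_h^2$, and every arm played is $(\delta+4d_h)$-good. The regret is $O(\sum_hN_hLd_h)=\tO(m/\delta)$.
\end{proof}

\subsection{Extracting qubits without touching the records}

\begin{lemma}\label{lem:extract}
Let $\Lambda=\ket q\bra{q'}$ be a real operator on the selector, with $\|q\|=1$. For each $N$ there is a real isometry $V$ that acts on $N$ selectors and appends $N+1$ qubits, with the following properties.
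\begin{enumerate}
\item $V$ commutes with every operator on the selectors that commutes with all $\Lambda_t$ and $\Lambda_t^\dagger$.
\item Let $\chi$ be any unit vector on a selector and a record with $(\bra q\otimes I)\chi=0$ and $\nu=\|\Lambda\chi\|>0$. For every real $x$,
\[
\Bigl\|V\bigl(\cos x\,\chi+\sin x\,\Lambda\chi/\nu\bigr)^{\otimes N}-\chi^{\otimes N}\otimes\varphi(x)^{\otimes N}\otimes\ket0\Bigr\|^2\le\frac{2\|\Lambda\|^2}{\nu^2N}\bigl(Nx^2+N^2x^4\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=I-\ket q\bra q$ and $\Lambda_E=\prod_{t\in E}\Lambda_t$. Take the polar decompositions
\[
B_k=\binom Nk^{-1/2}\sum_{|E|=k}\Lambda_EQ^{\otimes N}=G_k|B_k|,\qquad0\le k\le N.
\]
On the range of $B_k$, exactly $k$ selectors are in state $q$. So these ranges are orthogonal, and $\Pi=\sum_kG_kG_k^\dagger$ is a projector. Let $\ket{D_k}$ be the uniform superposition of $N$-bit strings of weight $k$, and define
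\[
V=\sum_kG_k^\dagger\otimes\ket{D_k}\ket0+(I-\Pi)\otimes\ket{D_0}\ket1 .
\]
This is a real isometry. Its coefficients lie in the unital $*$-algebra generated by the $\Lambda_t$, which proves the first property.

Put $c_k=\binom Nk^{1/2}\cos^{N-k}x\,\sin^kx$. The input vector is $\sum_kc_k\nu^{-k}B_k\chi^{\otimes N}$, and $\varphi(x)^{\otimes N}=\sum_kc_k\ket{D_k}$. The squared error is therefore
\[
\sum_kc_k^2\,\bigl\|(\nu^{-k}|B_k|-I)\chi^{\otimes N}\bigr\|^2 .
\]
Let $Y=Q\Lambda^\dagger\Lambda Q/\nu^2$. Since $Q\Lambda=0$, the cross terms in $B_k^\dagger B_k$ vanish. On the range of $Q^{\otimes N}$, the operator $\nu^{-2k}|B_k|^2$ is thus the average $\bar Y$ of $\prod_{t\in E}Y_t$ over $k$-element sets $E$. In the state $\chi^{\otimes N}$, the $Y_t$ are independent nonnegative variables with mean $1$ and second moment $r\le\|\Lambda\|^2/\nu^2$. For independent uniform $k$-element sets $E,E'$,
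\[
\E\bar Y^2=\E\,r^{|E\cap E'|}=\sum_i(r-1)^i\,\E\binom{|E\cap E'|}i\le\sum_i\binom ki\Bigl(\frac{rk}N\Bigr)^i\le e^{rk^2/N}.
\]
Hence $\E(\bar Y^{1/2}-1)^2\le\min\{2,\operatorname{Var}\bar Y\}\le2rk^2/N$. Finally $\sum_kc_k^2k^2\le Nx^2+N^2x^4$.
\end{proof}

For slot $j$ and stage $h$, let $V_{j,h}$ be this isometry for $N=N_h$ and
\[
q=\frac{\beta_h'\ket{j,\mathrm{arm}}-\beta\ket{\mathrm{pool}}}{\sqrt{\beta_h'^2+\beta^2}},\qquad q'=\frac1{\sin\tilde\alpha}\Bigl(\frac{\cos\tilde\alpha}{\beta_h'}\ket{\mathrm{pool}}-\frac4{d_h}\ket{\mathrm{idle}}\Bigr).
\]
The agent knows these operators. From now on $N=\sum_hN_h$. When $b$ is isolated, we also write $b$ for its arm and put
\[
\xi=\alpha_b-\alpha_\ell,\qquad x=\beta\xi,\qquad\bar x=2\beta\delta .
\]
Then $0<x\le\bar x$ and $N\bar x^2=O(L^5)$. The agent knows $\bar x$ but not $x$.

\begin{lemma}\label{lem:replace}
Let $b$ be isolated. Run a screening with $b$ in slot $j$ and any state of the other slots. Give slot $j$ the content and flags of a blank slot in place of those of a surviving $b$, and apply every $V_{j,h}$. The result is within $O(L^{9/2}m^{-1/2})$ of the output of a screening with $\bot$ in slot $j$, tensored with $\varphi(x)^{\otimes N}$ and qubits in state $\ket0$.
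\end{lemma}
\begin{proof}
By Lemma~\ref{lem:screen}, we may replace the tests of slot $j$ by automatic passes, with negligible error. For $i\ne j$, the operator $X_i$ annihilates $q$ and $q'$. So $V_{j,h}$ commutes with the other tests. It also commutes with the later stages, which do not touch the selectors of stage $h$. We may thus apply it directly after the environment calls of stage $h$.

Fix the contents and earlier flags of the other slots. Let $\chi$ and $\chi'$ be the one-step vectors with $\bot$ and with $b$ in slot $j$. Then $(\bra q\otimes I)\chi=0$. Put $\psi^\perp=\varphi(\alpha_\ell+\pi/2)\otimes\ket*$. Since $\delta\le m^{-1/2}$ and $\sqrt\lambda\le\delta m^{-1/2}$,
\[
\chi'-\chi=\beta\ket{j,\mathrm{arm}}\otimes(\psi_b-\psi_\ell)=x\,q\otimes\psi^\perp+O(\bar xm^{-1/2}).
\]
The identity $\cos\alpha\,\varphi(\alpha)-\varphi(0)=\sin\alpha\,\varphi(\alpha+\pi/2)$ gives
\[
\Lambda\chi=q\otimes\frac{\cos\tilde\alpha\,\psi_\ell-\psi_0}{\sin\tilde\alpha}=q\otimes\psi^\perp+O(m^{-1/2}).
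\]
So $\nu=1+O(m^{-1/2})$, and $\chi''=\cos x\,\chi+\sin x\,\Lambda\chi/\nu$ is within $O(\bar xm^{-1/2})$ of $\chi'$. Both are real unit vectors, so Bernoulli's inequality gives
\[
\|(\chi')^{\otimes N_h}-(\chi'')^{\otimes N_h}\|^2\le N_h\|\chi'-\chi''\|^2=O(L^5/m).
\]
We have $\|\Lambda\|^2/N_h=O(1/(mL^3))$, so the squared error in Lemma~\ref{lem:extract} is $O(L^7/m)$. These bounds are uniform over the orthogonal control values, and hence hold for superpositions of them. Adding the norm errors of the $O(L)$ stages proves the claim.
\end{proof}

\subsection{One round}

A round acts on a \emph{memory} with basis $\ket\varnothing,\ket1,\dots,\ket K$. Put
\[
\varepsilon=(2K)^{-1/2},\qquad\tau=\varepsilon\sqrt m,\qquad u=\tfrac1{\sqrt2}\ket\bot+\varepsilon\sum_{a=1}^K\ket a .
\]
\begin{enumerate}
\item Move the memory into $m$ slots by
\[
\ket\varnothing\mapsto u^{\otimes m},\qquad\ket a\mapsto m^{-1/2}\sum_ju^{\otimes(j-1)}\otimes(\ket a-\varepsilon u)\otimes u^{\otimes(m-j)} .
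\]
This is a contraction, because $\ket a-\varepsilon u$ is the projection of $\ket a$ onto $u^\perp$. Implement it as one outcome of an instrument and abort on the other outcome.
\item Run a screening. Abort if two or more slots survive. The remaining two cases are handled coherently. Both use a position register and $N$ output qubits, initially zero.
\item If no slot survives, write $\varnothing$ to the memory.
\item If only slot $j$ survives, write $j$ to the position register and move its label to the memory. Make the slot and its flags blank, and apply all $V_{j,h}$ to fill the output qubits. Then, controlled on the slots, apply a real orthogonal map to the position register that takes the uniform superposition of blank positions to $\ket0$.
\end{enumerate}
Only the memory and the output qubits are used afterwards.

\begin{lemma}\label{lem:round}
Let $b$ be isolated. There is a unit vector $\Gamma$ on the other registers of the round, including its records, such that projecting onto $\Gamma$ and onto no abort gives the map
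\[
A\ket\varnothing+f\ket b\ \mapsto\ (A-\tau f)\ket\varnothing\otimes\ket0^{\otimes N}+(f+\tau A)\ket b\otimes\Omega
\]
up to $O(\tau^2)$ in operator norm. Here $\|\Omega\|\le1$, and $\ip{\varphi(x)^{\otimes N}|\Omega}$ is real and at least $1-O(L^9/m)$.
\end{lemma}
\begin{proof}
Write $u=\varepsilon\ket b+\bar\varepsilon\bar u$, where $\bar\varepsilon=\sqrt{1-\varepsilon^2}$. Let $E_0=\bar u^{\otimes m}$. Let $E_1$ be the normalized sum of the $m$ vectors with $\ket b$ in one slot and $\bar u$ in the others. Components containing $b$ at least twice cause an abort, up to negligible error. Omitting them, step 1 gives
\begin{align*}
\ket\varnothing&\mapsto\bar\varepsilon^mE_0+\tau\bar\varepsilon^{m-1}E_1=E_0+\tau E_1+O(\tau^2),\\
\ket b&\mapsto-\tau\bar\varepsilon^mE_0+\bar\varepsilon^{m-1}(1-\tau^2)E_1=-\tau E_0+E_1+O(\tau^2).
\end{align*}
Let $\Gamma$ be the output of the screening on $E_0$, with the position register and auxiliary qubits set to zero. Up to negligible error, steps 2--4 map $E_0$ to $\ket\varnothing\otimes\ket0^{\otimes N}\otimes\Gamma$.

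Let $r=|\ip{\bot|\bar u}|^2\ge1/2$, and let $\Pi_j$ project slot $j$ onto $\bot$. The screening output with $\bot$ in slot $j$ and $\bar u$ elsewhere is $r^{-1/2}\Pi_j\Gamma$. By Lemma~\ref{lem:replace}, the image of $E_1$ before the last operation of step 4 is within $O(L^{9/2}m^{-1/2})$ of
\[
\ket b\otimes\varphi(x)^{\otimes N}\otimes(rm)^{-1/2}\sum_j\ket j\otimes\Pi_j\Gamma .
\]
Here the position register is displayed separately. It makes the errors for different $j$ orthogonal, up to negligible terms. The last operation turns the final factor into $\sqrt{n/(rm)}\,\Gamma$, where $n$ counts the blank slots. In $\Gamma$ this count is binomial with parameters $m$ and $r$, so
\[
\E\bigl(\sqrt{n/(rm)}-1\bigr)^2\le\operatorname{Var}(n)/(rm)^2\le1/m .
\]
With aborts recorded in a flag, steps 2--4 form a real isometry. The image $\Theta$ of $E_1$ is therefore a real unit vector within $O(L^{9/2}m^{-1/2})$ of $\Theta_0=\ket b\otimes\varphi(x)^{\otimes N}\otimes\Gamma$. Put $\Omega=(\bra b\otimes\bra\Gamma)\Theta$. Then
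\[
\ip{\varphi(x)^{\otimes N}|\Omega}=\ip{\Theta_0|\Theta}=1-\tfrac12\|\Theta-\Theta_0\|^2\ge1-O(L^9/m).
\]
By Lemma~\ref{lem:screen}, the part of $\Theta$ whose memory differs from $b$ is negligible.
\end{proof}

\subsection{Accumulating amplitude along a random walk}

For a small constant $c$, put
\[
M=\lfloor cm/L^9\rfloor,\qquad\sigma=\max\{1,\bar x\sqrt N\}=O(L^{5/2}),\qquad w=\frac{\tau^2M^{3/2}}{82\sigma}.
\]
Since $m\le K^{2/5}$, we have $\tau^2\le m^{-3/2}$. For large $C_0$ it follows that $M\ge1$, $M\tau^2\le1$ and $(\sqrt w+\tau)^2\le0.1$. Moreover $(M\tau^2)^2/w\le82\sigma/m$ is as small as we wish.

A \emph{run} uses the memory and an integer \emph{bin} register. It starts from $\ket{\varnothing,0}$ with $S_0=0$. In round $r=1,\dots,M$, let $i_r=\lfloor10\bar xS_{r-1}\rfloor$ and do the following.
\begin{enumerate}
\item Apply one round to the memory. Abort if the memory is $\varnothing$ and the bin is not $i_r$.
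\item Measure each output qubit in the basis $\bra s=(\bra0+is\bra1)/\sqrt2$, $s=\pm1$. Add the $N$ signs to $S_{r-1}$ to obtain $S_r$.
\item Exchange $\ket{\varnothing,i_r}$ and $\ket{\varnothing,i_{r+1}}$.
\item Let $n_r(k)=|\{t\le r:i_t=k\}|$ and $W_r=\tau^2\sum_kn_r(k)^2$. If $W_r\ge w$, stop and measure the memory.
\end{enumerate}

\begin{lemma}\label{lem:run}
If $b$ is isolated, a run outputs $b$ with probability at least $w/4$.
\end{lemma}
\begin{proof}
Projecting the discarded registers of every round onto $\Gamma$ can only decrease the probability of output $b$. The projected rounds are contractions. The ideal map of Lemma~\ref{lem:round} has norm at most $\sqrt{1+\tau^2}$ and keeps the memory in the span of $\ket\varnothing$ and $\ket b$. Replacing the rounds by ideal maps, one at a time and with the outcomes kept in registers, changes the final vector by $O(M\tau^2)\le0.04\sqrt w$. It therefore suffices to show that the ideal final vector has squared norm at least $0.3w$ on $b$.

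Give the sign strings the uniform distribution, independently for all $M$ rounds. If $\mathbf s_r$ is the string of round $r$, write
\[
2^{N/2}\ip{\mathbf s_r|\Omega}=e^{ix(S_r-S_{r-1})}\zeta_r .
\]
Since $\ip{s|\varphi(x)}=e^{isx}/\sqrt2$, Lemma~\ref{lem:round} gives $\E|\zeta_r|^2\le1$ and $\mu:=\E\zeta_r\in[1-O(L^9/m),1]$. Let $Y_r=\zeta_1\cdots\zeta_r$. Then $Y_r/\mu^r$ is a martingale with variance at most $\mu^{-2M}-1=O(c)$. By the maximal inequalities of Doob and Kolmogorov, for small $c$ the event
\begin{equation}\label{eq:good}
\max_{r\le M}|Y_r-1|\le0.05,\qquad\max_{r\le M}\bar x|S_r|\le4\sigma\sqrt M
\end{equation}
has probability at least $0.8$.

Assume \eqref{eq:good}. At most $82\sigma\sqrt M$ bins are visited, so $W_M\ge w$ by Cauchy--Schwarz, and the run stops. Each round increases $\sqrt{W_r}$ by at most $\tau$. Hence $W_r\le0.1$ up to and including the stopping round.

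Divide the ideal branch for given outcomes by the square root of their probability. Write the result after round $r$ as $A_r\ket{\varnothing,i_{r+1}}+\sum_kf_r(k)\ket{b,k}$, and put $Z_r=e^{ixS_r}Y_r$. Then
\[
A_r=A_{r-1}-\tau f_{r-1}(i_r),\qquad f_r(k)=\frac{Z_r}{Z_{r-1}}\bigl(f_{r-1}(k)+\tau A_{r-1}\mathbf 1[k=i_r]\bigr).
\]
Solving from $A_0=1$ and $f_0=0$ gives
\[
f_r(k)=\tau Z_r\sum_{t\le r,\ i_t=k}\frac{A_{t-1}}{Z_{t-1}},\qquad A_r=1-\tau^2\sum_{t'<t\le r,\ i_{t'}=i_t}A_{t'-1}\frac{Z_{t-1}}{Z_{t'-1}} .
\]
The second sum has at most $W_r/(2\tau^2)$ terms, and each ratio has modulus at most $1.11$. By induction, $|A_r-1|\le0.1$. In the first sum, $xS_{t-1}$ is within $0.1$ of $xk/(10\bar x)$. After this common phase is removed, every term is within $1.1^2/0.95-1<0.28$ of $1$. Thus $|f_r(k)|\ge\frac23\tau n_r(k)$, and $\|f_r\|^2\ge0.4w$ at the stopping round. Averaging over outcomes gives squared norm at least $0.32w$.
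\end{proof}

\subsection{Proof of Proposition~\ref{prop:search}}

We isolate a good arm by random subsampling, following \cite{vv}. For $0\le i<J$ and $1\le k\le J+1$, a \emph{trial} uses the threshold $\theta_i=\delta/4+ig$. It assigns each label $a$ to arm $a$ independently with probability $2^{-k}$, and otherwise to the leader. It performs one run and checks the output label, if any, with a fresh screening. Perform $\lceil CL/w\rceil$ trials for every pair $(i,k)$. Return the arm of any label that survives its check, or the leader if there is none.

By Lemma~\ref{lem:screen}, an arm that survives its check has advantage at least $\delta/4$ and is therefore $(3\delta/4)$-good. It remains to show that such an arm is found when the leader is not $(3\delta/4)$-good. Let $n_i$ count the arms of advantage at least $\delta/4+ig$. Then $n_J\ge1$ and $n_0<2^J$, so $n_i\le2n_{i+1}$ for some $i<J$. Choose $k$ with $2n_i\le2^k<4n_i$. A trial with these parameters has an isolated label with probability at least
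\[
n_{i+1}2^{-k}(1-n_i2^{-k})\ge1/16 .
\]
By Lemmas~\ref{lem:screen} and~\ref{lem:run}, it succeeds with probability at least $cw$. So all trials fail only with negligible probability.

Each trial uses at most $M+1$ screenings, and the regret bound of Lemma~\ref{lem:screen} does not require isolation. Including the estimation of $\alpha_\ell$, the regret is
\[
\tO\Bigl(m+\frac Mw\cdot\frac m\delta\Bigr)=\tO\Bigl(m+\frac K{\delta\sqrt M}\Bigr)=\tO\Bigl(\frac K{\delta\sqrt m}\Bigr),
\]
where the last step uses $m^{3/2}\le K$. \qed

\end{document}
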